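\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\all}{\mathcal N}
\newcommand{\E}{\mathbf E}
\newcommand{\Naive}{\mathsf{NaivePerm}}
\newcommand{\Seq}{\mathsf{SeqPerm}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Simpler Proofs of Sampling Bounds for Maximin Secure Allocation in Coalitional Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan, Kuang and Xue showed that, given ideal commitments, the players of a monotone coalitional game can approximate the Shapley value in the presence of a rushing adversary with an unknown violation budget $C$. We give a simpler, self-contained proof of this theorem. It consists of one potential and one application of Markov's inequality, and it also improves the bound. If the game has a known max-to-mean ratio $\Gamma$, then $\lceil\max\{8\Gamma\epsilon^{-2}\ln(1/\delta),\,2C\Gamma/\epsilon\}\rceil$ permutation samples suffice for an honest player to receive a $1-\epsilon$ fraction of its Shapley value with probability at least $1-\delta$. This equals their bound for a known budget.

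We also simplify their lower bound for expected maximin security, which concerns sequential permutation generation with the number of samples fixed in advance. For $n\ge4$ players, $1\le C\le n/4$ and $0<\epsilon\le1/16$, a unanimity game requires at least $nC/(8\epsilon)$ such samples. This improves both their constant and their range of parameters.
\end{abstract}

\section{Introduction}

In a coalitional game, every subset of $n$ players has a value, and the value of the full set has to be shared. The \emph{Shapley value}~\cite{Shapley} pays each player its expected marginal contribution when the players arrive in a uniformly random order. It is hard to compute exactly~\cite{DP}, but it can be estimated by averaging over random permutations, called \emph{P-samples}.

Players who have no trusted source of randomness must generate the P-samples themselves. In the protocol $\Naive$ of Zlotkin and Rosenschein~\cite{ZR}, everyone commits to a permutation, and the opened permutations are composed. A \emph{rushing} adversary can bias the result by withholding an opening once it has seen that of the honest player. Such a \emph{violation} is visible to everyone.

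Chan, Kuang and Xue~\cite{CKX} limit the adversary to $C$ violations and ask for \emph{maximin security}: an honest player should receive nearly its Shapley value even if the adversary controls everyone else. Their main theorem~\cite[Theorem~1.2]{CKX} achieves multiplicative error $\epsilon$ and failure probability $\delta$, without knowledge of $C$, using
\[
O\Big(\frac{\Gamma}{\epsilon^2}\ln\frac{\Gamma}{\epsilon\delta}+\frac{C\Gamma}{\epsilon}\Big)
\]
P-samples. Here $\Gamma$ is the largest ratio of a player's marginal contribution to its Shapley value. They complement the second term with a lower bound~\cite[Theorem~1.4]{CKX} for another generator, $\Seq$. This paper gives simpler proofs of both results.

\subsection{Our Contributions}

\noindent\textbf{Model.}
We keep the assumptions of~\cite{CKX}. The game is monotone, the protocol knows $\Gamma$, commitments are ideal, and a rushing adversary may control all players but one. Section~\ref{sec:prelim} has the definitions.

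\head{High Probability Maximin Security.}
When the budget is unknown, the protocol must react to violations, so the adversary influences when it stops. The proof in~\cite{CKX} deals with this in four steps. It passes to an independent sequence of rewards that would have been paid without interference, invokes the Chernoff bound at each possible stopping time, takes a union bound over those times, and estimates the resulting series.

We carry out only the short calculation that underlies the Chernoff bound, and we carry it out once, on the actual execution. For this purpose, we count every violated P-sample as if it had paid the honest player the maximum. The adversary then cannot raise the expectation of an exponential potential, whether by violating or by influencing the stopping time. Markov's inequality finishes the proof. No independence between P-samples, union bound or series is needed, and no concentration inequality is quoted. The term $\ln(\Gamma/\epsilon)$, which came from the series, disappears as well.

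\begin{theorem}[Unknown Budget (Informal)]
In the above model, for all $0<\epsilon,\delta<1$, there is a protocol that does not depend on $C$ and is $(\epsilon,\delta)$-maximin secure against every finite violation budget $C$. In every execution, its number of P-samples is
\[
O\Big(1+\frac{\Gamma}{\epsilon^2}\ln\frac1\delta+\frac{C\Gamma}{\epsilon}\Big).
\]
\end{theorem}

The formal statement is Theorem~\ref{thm:main}, and it relies only on Lemmas~\ref{lem:credit} and~\ref{lem:stop}. The proof also covers the exact protocol of~\cite{CKX}, with its constants (Remark~\ref{rem:recover}).

\head{Expected Maximin Security.}
The lower bound of~\cite{CKX} holds even if violators are sent to the lowest ranks for good. In the game constructed there, these removals change the honest player's expected reward. The proof therefore bounds this change, divides the execution into $C$ blocks, and estimates the chance of an attack within each block.

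We use a unanimity game and let only null players abort. Their removal has no effect on rewards, and every abort costs the honest player exactly $1/2$ in expectation. It remains to bound the expected number of aborts, for which Markov's inequality again suffices.

\begin{theorem}[Lower Bound (Informal)]
For every $n\ge4$, there is a supermodular game with $n$ players and $\Gamma=\lceil n/2\rceil$ with the following property. Let $1\le C\le n/4$ and $0<\epsilon\le1/16$. If averaging a predetermined number $R$ of P-samples from $\Seq$ is $\epsilon$-expected maximin secure against budget $C$, then $R\ge C\Gamma/(4\epsilon)$. This holds even if violators are removed for good.
\end{theorem}

\subsection{Related Work}

Permutation sampling without an adversary was analyzed by Castro et al.~\cite{CGT} and, for supermodular games, by Liben-Nowell et al.~\cite{LSWW}. Commit-and-open randomness generation goes back to Blum~\cite{Blum}. Chung et al.~\cite{CGLPS} introduced the maximin notion for coin tossing.

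The closest work is that of Chan et al.~\cite{CKX}, whose proofs are the only earlier ones we know for these two theorems. The model, the protocol $\Seq$ and the form of the stopping condition are theirs. Our Lemma~\ref{lem:credit} is a one-sample version of their Remark~3.1 and Lemma~3.2. The idea of sacrificing null players is also theirs: Section~5.4 of~\cite{CKX} illustrates it on one P-sample of a unanimity game with two essential players, before turning to a different game for the theorem. We show that this illustration, with more essential players, already yields the full lower bound.

Applying Markov's inequality to a stopped non-negative supermartingale is the method of Ville~\cite{Ville}. Freedman~\cite{Freedman} proved exponential bounds for sums of dependent $[0,1]$-valued variables in terms of their conditional means. Howard et al.~\cite{HRMS} show in general that Chernoff bounds can be made uniform in time at no loss. The calculation in Lemma~\ref{lem:stop} is an instance of this classical method, and we claim no new concentration inequality.

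Supermartingales have also been used for corrupted data. Wang and Ramdas~\cite{WR} allow a bounded amount of contamination at each step. Closer to our setting, Khosravi and Huo~\cite{KH} certify leaderboard comparisons at all times by discounting a betting or exponential potential by a fixed cost per corrupted record. Our accounting of violations is of the same kind. In their problem corruptions are hidden, whereas here they are observed and determine when the protocol stops.

\section{Preliminaries}\label{sec:prelim}

\subsection{Coalitional Game}

A game consists of a set $\all$ of $n$ players and a function $v:2^{\all}\to\mathbb R_+$ with $v(\emptyset)=0$. For $i\notin S$, write $\mu_i(S):=v(S\cup\{i\})-v(S)$. All our games are \emph{monotone}, meaning that $\mu_i(S)\ge0$. A game is \emph{supermodular} if $v(S)+v(T)\le v(S\cup T)+v(S\cap T)$ for all $S,T$. An \emph{allocation} is a vector in $\mathbb R_+^{\all}$ whose entries sum to $v(\all)$.

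\head{Shapley Value.}
The \emph{reward} of player $i$ in a permutation of $\all$ is $\mu_i(S)$, where $S$ is the set of players of lower rank. The rewards in any permutation form an allocation. The Shapley value $\phi_i$ is the expected reward of $i$ in a uniformly random permutation.

\head{Max-to-Mean Ratio.}
Let $\Gamma:=\max_i\max_{S\not\ni i}\mu_i(S)/\phi_i$, where $0/0$ is read as $1$. Thus every reward of player $i$ lies in $[0,\Gamma\phi_i]$.

\subsection{Distributed and Security Model}

Players have private randomness and communicate by broadcast in synchronous rounds. We fix an honest player $i^*$. The adversary may control all the others, and it is \emph{rushing}: in each round it sees the message of $i^*$ before choosing theirs.

\head{Ideal Commitments.}
A commitment can be opened only to the value committed. Moreover, what the other players do in a commit phase, including the values they commit to, is independent of the fresh random value committed by $i^*$.

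\head{Violations.}
A \emph{violation} is a failure to commit to a valid value and open it. It can be seen from the transcript. An adversary has \emph{budget} $C$, an integer, if it causes at most $C$ violations in total. It has \emph{rate} $f$ if, for every $T$, it causes at most $fT$ violations in the first $T$ P-samples.

\begin{definition}[Maximin Security~\cite{CKX}]
Consider a protocol that always terminates with an allocation $x$. It is \emph{$(\epsilon,\delta)$-maximin secure} if every honest player $i^*$ has $x_{i^*}\ge(1-\epsilon)\phi_{i^*}$ with probability at least $1-\delta$. It is \emph{$\epsilon$-expected maximin secure} if every honest player $i^*$ has $\E[x_{i^*}]\ge(1-\epsilon)\phi_{i^*}$.
\end{definition}

\section{Protocols Based on Permutation Sampling}\label{sec:protocol}

\noindent\textbf{Averaging Protocol.}
The players generate P-samples one after another until a stopping condition on the transcript is met. If this happens after $R\ge1$ P-samples, the output $x$ is the average of the $R$ reward vectors, and hence an allocation. A P-sample is \emph{violated} if a violation occurs during its generation. Let $V_R$ be the number of violated P-samples among the first $R$.

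\head{The Generator $\Naive$.}
Each player commits to a fresh uniformly random permutation, and opens it in the next round. The P-sample is the composition, in a fixed order, of the permutations that were correctly opened.

\head{Credits.}
If $\phi_{i^*}=0$, all security guarantees for $i^*$ are trivial. For the upper bounds we may therefore scale $v$ so that
\[
\phi_{i^*}=1/\Gamma .
\]
Every reward of $i^*$ then lies in $[0,1]$. Define the \emph{credit} $W_j\in[0,1]$ of the $j$-th P-sample to be $1$ if that P-sample is violated, and the reward of $i^*$ otherwise. Credits are used only in the analysis. If the protocol stops after $R$ P-samples, then
\begin{equation}\label{eq:credit}
\sum_{j=1}^R W_j\le R\,x_{i^*}+V_R .
\end{equation}

\begin{lemma}[Expected Credit]\label{lem:credit}
Suppose the $j$-th P-sample is generated by $\Naive$ after a history $H$ of the execution. Against any adversary, $\E[W_j\mid H]\ge1/\Gamma$.
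\end{lemma}

\begin{proof}
Condition also on what the other players do in the commit phase. The permutation of $i^*$ is still uniform. If someone has not committed to a valid permutation, then $W_j=1\ge1/\Gamma$. Otherwise the composition $\sigma$ of all committed permutations is uniform, because one factor is uniform and the others are fixed. Either everyone opens and $W_j$ is the reward of $i^*$ in $\sigma$, or $W_j=1$. In both cases $W_j$ is at least the reward of $i^*$ in $\sigma$, whose mean is $\phi_{i^*}=1/\Gamma$.
\end{proof}

\section{Sampling Complexity for High Probability Maximin Security}

In this section, P-samples are generated by $\Naive$. Fix $0<\epsilon,\delta<1$ and put
\[
R_0:=\frac{8\Gamma}{\epsilon^2}\ln\frac1\delta .
\]

\subsection{Unknown Violation Budget}

\begin{lemma}[Arbitrary Stopping Condition]\label{lem:stop}
Consider any stopping condition and any adversary, possibly with unlimited budget. The probability that the averaging protocol stops after some number $R\ge R_0$ of P-samples with
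\begin{equation}\label{eq:bad}
x_{i^*}<\Big(1-\frac\epsilon2-\frac{\Gamma V_R}{R}\Big)\phi_{i^*}
\end{equation}
is at most $\delta$.
\end{lemma}

\begin{proof}
Let $\lambda:=\epsilon/2$ and $c:=(1-\lambda/2)/\Gamma$. Define a potential by $M_0:=1$ and
\[
M_j:=M_{j-1}\,e^{\lambda(c-W_j)},
\]
except that $M_j:=M_{j-1}$ if the protocol has stopped before the $j$-th P-sample. For $w\in[0,1]$ we have $e^{-\lambda w}\le1-\lambda w+\lambda^2w^2/2\le1-\lambda(1-\lambda/2)w$. So, after any history $H$ that leads to a $j$-th P-sample, Lemma~\ref{lem:credit} gives
\[
\E[e^{-\lambda W_j}\mid H]\le1-\lambda c\le e^{-\lambda c}.
\]
Hence $\E[M_T]\le\E[M_{T-1}]\le\dots\le1$ for every $T$.

If the protocol stops at $R\ge R_0$ and \eqref{eq:bad} holds, then \eqref{eq:credit} gives $\sum_{j\le R}W_j<(1-\lambda)R/\Gamma$. For all $T\ge R$, it follows that
\[
\ln M_T=\lambda\Big(cR-\sum_{j\le R}W_j\Big)>\frac{\lambda^2R}{2\Gamma}\ge\ln\frac1\delta .
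\]
By Markov's inequality for $M_T$, the probability of such a stop within the first $T$ P-samples is at most $\delta$. These events increase with $T$, so letting $T\to\infty$ proves the lemma.
\end{proof}

\begin{theorem}[Unknown Violation Budget]\label{thm:main}
Run the averaging protocol with $\Naive$ on a monotone game, and stop at the first $R$ such that
\begin{equation}\label{eq:stop}
R\ge R_0\qquad\text{and}\qquad \frac{V_R}{R}\le\frac{\epsilon}{2\Gamma}.
\end{equation}
Against any adversary, the probability that the protocol stops with $x_{i^*}<(1-\epsilon)\phi_{i^*}$ is at most $\delta$. If the adversary has a finite budget $C$, the protocol always stops within
\[
\Big\lceil\max\Big\{\frac{8\Gamma}{\epsilon^2}\ln\frac1\delta,\ \frac{2C\Gamma}{\epsilon}\Big\}\Big\rceil
\]
P-samples, and so it is $(\epsilon,\delta)$-maximin secure.
\end{theorem}

\begin{proof}
Under \eqref{eq:stop}, the inequality $x_{i^*}<(1-\epsilon)\phi_{i^*}$ implies \eqref{eq:bad}, so Lemma~\ref{lem:stop} gives the first claim. Since $V_R\le C$, condition \eqref{eq:stop} holds once $R\ge\max\{R_0,2C\Gamma/\epsilon\}$.
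\end{proof}

\begin{remark}[Recovering the Original Statements]\label{rem:recover}
The security argument applies to any rule that stops only when \eqref{eq:stop} holds. The rule of~\cite{CKX} is \eqref{eq:stop} with $R_0$ replaced by the larger number $R_0':=R_0+\frac{8\Gamma}{\epsilon^2}\ln\frac{16\Gamma}{\epsilon^2}$. It stops once $R\ge\max\{R_0',2C\Gamma/\epsilon\}$, if not before. This gives their Lemma~4.4 and Corollary~4.5, the formal version of their Theorem~1.2. If $C$ is known, one may stop at the fixed time $\lceil\max\{R_0,2C\Gamma/\epsilon\}\rceil$, which gives their Theorem~4.3.
\end{remark}

\subsection{Unknown Violation Rate}

Against an unknown rate $f$, Theorem~4.6 of~\cite{CKX} uses a protocol with several stages to report an error $\widehat\epsilon\le\max\{\epsilon,4f\Gamma\}$. Lemma~\ref{lem:stop} shows that a single stage is enough.

\begin{corollary}[Unknown Violation Rate]
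Run the averaging protocol with $R=\lceil R_0\rceil$ P-samples from $\Naive$, and report $\widehat\epsilon:=\min\{1,\epsilon/2+\Gamma V_R/R\}$. Against rate $f$, we always have $\widehat\epsilon\le\max\{\epsilon,2f\Gamma\}$. With probability at least $1-\delta$, we have $x_{i^*}\ge(1-\widehat\epsilon)\phi_{i^*}$.
\end{corollary}

\begin{proof}
Since $V_R\le fR$, we have $\widehat\epsilon\le\epsilon/2+f\Gamma\le\max\{\epsilon,2f\Gamma\}$. The second claim follows from Lemma~\ref{lem:stop} and $x_{i^*}\ge0$.
\end{proof}

\section{Sampling Complexity for Expected Maximin Security}

In this section the number $R\ge1$ of P-samples is fixed in advance, as it is in the proofs of the corresponding results in~\cite[Section~5]{CKX}.

\subsection{Upper Bound Using $\Naive$}

Taking expectations in \eqref{eq:credit} and applying Lemma~\ref{lem:credit} gives $R/\Gamma\le R\,\E[x_{i^*}]+C$. Equivalently, $\E[x_{i^*}]\ge(1-C\Gamma/R)\phi_{i^*}$. Thus $R\ge C\Gamma/\epsilon$ suffices for $\epsilon$-expected maximin security, which is Lemma~5.1 of~\cite{CKX}.

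\subsection{Lower Bound Using $\Seq$}

\noindent\textbf{The Generator $\Seq$.}
Ranks are filled from lowest to highest. Call a player \emph{active} if it has no rank yet. In a step with $k$ active players, each of them commits to a fresh uniform residue modulo $k$ and then opens it. The sum modulo $k$ selects an active player, who takes the lowest free rank. If there are violators in the step, they take the lowest free ranks instead.

In the \emph{perpetual} violation model, a violator is also \emph{removed}. In all later P-samples the removed players occupy the lowest ranks, and only the remaining players run $\Seq$.

\head{Unanimity Game.}
For a set $Q\subseteq\all$ of $m\ge2$ players, the unanimity game~\cite{Shapley} has $v(S)=1$ if $Q\subseteq S$, and $v(S)=0$ otherwise. We do not rescale it. The game is monotone. It is also supermodular: if one of $S,T$ contains $Q$ then so does $S\cup T$, and if both do then so does $S\cap T$. In any permutation, the last member of $Q$ receives $1$ and everyone else receives $0$. Hence $\phi_i=1/m$ for $i\in Q$, and $\Gamma=m$. The players outside $Q$ are called \emph{null}.

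\begin{theorem}[Lower Bound]\label{thm:lower}
Let $n\ge4$, $2\le m\le\lceil n/2\rceil$, $1\le C\le n/4$ and $0<\epsilon\le1/16$. Run the averaging protocol on the unanimity game with $|Q|=m$, using a fixed number $R$ of P-samples from $\Seq$. If it is $\epsilon$-expected maximin secure against every adversary with budget $C$ in the perpetual violation model, then
\[
R\ge\frac{mC}{4\epsilon}.
\]
\end{theorem}

\begin{proof}
Let $i^*\in Q$ be the only honest player.

\head{Adversarial Strategy.}
All residues are drawn honestly. Once $i^*$ has opened, the adversary knows whom the current step would select. Call a step an \emph{opportunity} if the active members of $Q$ are exactly $i^*$ and one other player $q$, the step would select $q$, and some null player is active. At the first opportunity in each P-sample, if budget remains, one active null player aborts by withholding its opening. Let $A$ be the expected total number of aborts.

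\head{Cost of an Abort.}
Given the history before a P-sample, compare that P-sample with an undisturbed run of $\Seq$ that uses the same residues up to the abort, if there is one. The undisturbed run orders the remaining players uniformly. These include all of $Q$, so it pays $i^*$ an expected reward of $1/m$.

The two runs agree unless an abort occurs. In that case the undisturbed run pays $i^*$ a reward of $1$. The actual run continues honestly with both $i^*$ and $q$ active, so it pays $1/2$ in expectation. Summing over the P-samples gives $R\,\E[x_{i^*}]=R/m-A/2$. Security therefore implies
\begin{equation}\label{eq:aborts}
A\le\frac{2\epsilon R}{m}.
\end{equation}

\head{Number of Aborts.}
Suppose that $R<mC/(4\epsilon)$. Then $A<C/2$ by \eqref{eq:aborts}. By Markov's inequality, the whole budget is spent with probability less than $1/2$. In particular, each P-sample begins with some budget left with probability greater than $1/2$.

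Condition on any history before a P-sample that leaves some budget. At least $\lfloor n/2\rfloor-(C-1)\ge n/4$ null players remain. In the undisturbed order, the last player is thus null with probability at least $1/4$, and $i^*$ is the last member of $Q$ with probability $1/m$. These events are independent, since the first depends only on the set of ranks occupied by $Q$ and the second only on the order within $Q$. When both occur, the step that selects the second-last member of $Q$ is an opportunity, so the adversary aborts.

Each P-sample therefore contains an abort with probability greater than $\frac12\cdot\frac1{4m}$. This gives $A>R/(8m)\ge2\epsilon R/m$, contradicting \eqref{eq:aborts}.
\end{proof}

\begin{remark}[Recovering the Original Statement]
Taking $m=\lceil n/2\rceil$ gives $R\ge C\Gamma/(4\epsilon)\ge nC/(8\epsilon)$. This implies the bound $nC/(10\epsilon)$ of~\cite[Theorem~5.7]{CKX}, the formal version of their Theorem~1.4, which assumes $n\ge100$, $1/n\le\epsilon\le0.01$ and $1\le C\le\epsilon n$. The proof above is unchanged if violators are not removed.
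\end{remark}

\section{Conclusion}

Crediting each violated P-sample with the maximum reward reduces the main theorem of~\cite{CKX} to an inequality about a single P-sample and Markov's inequality. The resulting bound for an unknown budget is the one previously obtained for a known budget. For $\Seq$ with a fixed number of P-samples, the lower bound follows from the exact cost of an abort in a unanimity game. Like the original proof, ours does not give a lower bound for arbitrary permutation generators or for adaptive stopping conditions.

\begin{thebibliography}{99}
\bibitem{Freedman}
D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product.
\emph{Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\end{document}
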